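# Zero-Shot Context Extension Bounds for Analytic Transformers Without Positional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a language model's positional embeddings and recalibrating it at the training length $T$ has been found to improve its performance at longer lengths $sT$. We prove that without positional embeddings, short contexts do constrain long ones, even when attention is sharp enough to retrieve a single token. Our main theorem covers causal transformers of any fixed depth and width with analytic activations. Their attention scores may contain an arbitrary, unbounded function of the two tokens involved, and their remaining weights are bounded. If two such models differ by at most $\varepsilon$ up to length $T$, they differ by at most $C(\varepsilon+e^{-T/8})^{cs^{-\kappa}}$ up to length $sT$. The constants do not depend on $T$, the vocabulary, or the unbounded scores. A similar bound controls the loss on haystack tasks with Poisson-distributed length. Both bounds fail for a single rotary head, and the first fails under every rescaling of the standard frequencies. For one attention layer with bounded values and any number of heads, we determine the exact exponents. The exponent for squared loss is $\frac2\pi\arcsin\frac1s$, and the largest extension factor that is safe in the worst case is $\Theta(\min\{T,\log\frac1\varepsilon\})$.

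## 1 Introduction

Language models trained on contexts of length $T$ are routinely used at a longer length $sT$. The usual way to adapt them is to rescale the frequencies of their rotary positional embeddings, or RoPE (Chen et al., 2023; Peng et al., 2023). Gelberg et al. (2025) obtained better zero-shot results with DroPE, which removes RoPE and briefly recalibrates the resulting NoPE model at the original length. Their theorems concern the start of training. They leave open why fitting a NoPE model on short contexts should say anything about long ones.

The difficulty is sharp attention. To put constant mass on one token among $T$, a head needs a score gap of about $\ln T$. The quantitative bounds of Izzo et al. (2025), which cover up to two layers, require a training length exponential in such gaps. Some such requirement is unavoidable for a guarantee at all lengths: a head with gap $\ln(100T)$ retrieves well at length $T$ and fails at length $10^4T$. We therefore ask how fast the error can grow with $s$, uniformly in $T$ and in the size of these gaps.

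Our starting point is that, in a NoPE model, deleting a token has the same effect as masking it. Keep each token of a long input with probability $p$. Short contexts correspond to $p\le 1/s$, and the full input corresponds to $p=1$. We show that the expected output is bounded on a fixed complex region containing both. Extending the context then becomes a problem of analytic continuation.

**Contributions.**

1. In Section 3, we prove extension bounds for analytic NoPE transformers of any depth. Context-dependent weights must be bounded, while token-level attention scores are unrestricted.
2. In Section 4, we show that standard RoPE admits no such worst-case bound, whatever frequencies are used at test time.
3. In Section 5, we find the exact exponents for an attention layer. For targets computed by such a layer, refitting a NoPE model on short contexts attains the best exponent of any extension method.

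## 2 Preliminaries

**Inputs.** An input is a sequence of *passages*, each taken from a fixed set of nonempty strings over a finite vocabulary $\Sigma$. The last passage is the query. The *length* of the input is the number of passages before the query. In the ordinary setting, every token is its own passage. The *type* $\tau_i$ of position $i$ is the content of its passage together with its offset in that passage.

**NoPE transformers.** Hidden states start at $h_i=e(\tau_i)\in\mathbb R^d$. Each block sets $u_i=\mathrm{norm}(h_i)$ and computes

$$
\alpha_{ij}=\operatorname*{softmax}_{j\le i}\big(a(\tau_i,\tau_j)+u_i^\top Wu_j\big),\qquad
h_i\leftarrow h_i+\sum_{\text{heads}}V\sum_{j\le i}\alpha_{ij}u_j,
$$

followed by $h_i\leftarrow h_i+\mathrm{MLP}(\mathrm{norm}(h_i))$. Each head has its own $a$, $W$ and $V$. The map $\mathrm{norm}$ is either the identity or the RMSNorm $h/\sqrt{\nu+\|h\|^2/d}$. The MLP has one hidden layer, possibly gated. Its activation $\varphi$ is fixed and real-analytic on $\mathbb R$, as GELU, SiLU and tanh are. The output $f(x)$ is a linear readout of the last hidden state.

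The class $\mathcal T(L,B)$ consists of the models with at most $L$ blocks such that:

- all widths, and the norms of all embeddings, matrices, biases and readout vectors, are at most $B$;
- $\nu\in[1/B,B]$;
- each block has any number of heads, with $\sum_{\text{heads}}\|V\|\le B$.

**The functions $a$ are arbitrary.** We call them *free scores*.

Every standard NoPE transformer with this block structure belongs to some $\mathcal T(L,B)$. Its first-layer scores are free scores, so its first-layer query and key norms do not enter $B$. Free scores can also represent arbitrarily sharp matching, in any layer, between keys and queries that are computed within their own passages.

For two models $f,g$, define

$$
D(t)=\sup\{|f(x)-g(x)|: x\text{ has length at most }t\}.
$$

**Haystack tasks.** A *haystack task* is a sequence of laws $P_0,P_1,\dots$ on pairs $(x,y)$. Under $P_n$, exactly $n$ passages other than the query are designated as filler. We require that deleting a uniformly chosen filler passage from a sample of $P_{n+1}$ gives a sample of $P_n$. Examples include needles placed uniformly among i.i.d. distractors, and in-context learning from conditionally i.i.d. examples.

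The loss is either $(f(x)-y)^2$ with $|y|\le1$, or cross-entropy with one readout vector per token. Let $\mathcal L_n$ be the expected loss under $P_n$. The loss at mean length $t$ is the Poisson average

$$
\mathcal L(t)=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,\mathcal L_n .
$$

We do not assume that a transformer generates the labels.

## 3 Without positional embeddings, short contexts constrain long ones

> **Observation 1.** For models in $\mathcal T(L,B)$, the error at length $sT$ is bounded by a power of the error up to length $T$, apart from a term exponentially small in $T$. The power does not depend on $T$ or on the free scores.

**Warm-up: one hard retrieval head.** Suppose a head ranks the passages and returns the value of the best one present, or zero if none is present. Let $v_1,v_2,\dots\in[-1,1]$ be the values in rank order. If each passage is kept with probability $p$, the expected output is

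$$
G(p)=\sum_k v_k\,p(1-p)^{k-1}.
$$

For complex $p$ with $|1-p|<1$, this gives

$$
|G(p)|\le\frac{|p|}{1-|1-p|}.
$$

The bound involves neither the ranking nor the length. A holomorphic function that obeys it cannot be very small on $(0,1/s]$ and large at $1$. Our main theorem extends this argument through softmax, normalization, MLPs and depth.

**Theorem 3.1.** *There are $C,c>0$ and $\kappa\ge1$, depending only on $L$, $B$ and $\varphi$, such that the following hold for all $T\ge1$ and $s>1$.*

*(a) For all $f,g\in\mathcal T(L,B)$,*

$$
D(sT)\le C\big(D(T)+e^{-T/8}\big)^{cs^{-\kappa}}.
$$

*(b) Take any model in $\mathcal T(L,B)$, any haystack task, any $b\in\mathbb R$ and any $\varepsilon\in(0,1]$. If $|\mathcal L(t)-b|\le\varepsilon$ for all $t\in[T/2,T]$, then*

$$
|\mathcal L(sT)-b|\le C\varepsilon^{cs^{-\kappa}}.
$$

By (a), a short-context error of $\varepsilon$ gives vanishing long-context error whenever $s^\kappa=o(\min\{T,\log\frac1\varepsilon\})$. By (b), a loss curve that is sufficiently flat on $[T/2,T]$ stays nearly flat beyond $T$.

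The proof represents each hidden coordinate as the mean of a randomized procedure that asks which passages are present. We charge the procedure only for positive answers. Attention with free scores then costs at most one positive answer, however large the scores are. The main step, Lemma B.4, shows that analytic nonlinearities preserve an exponential moment bound on this cost. Such a moment bound plays the role of the geometric series in the warm-up.

## 4 RoPE admits no such guarantee

> **Observation 2.** A rotary head can respond to a phase that never occurs in training. With the standard frequencies, every rescaling exposes such a phase by length $T+1$.

In this section, passages are single tokens. A RoPE head has scores $q(x_i)^\top R^{j-i}k(x_j)$, where $R$ is block-diagonal and its blocks are planar rotations. The head outputs the attention average of scalar token values. The standard $R$ has infinite order, because one of its frequencies equals $1$.

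**Theorem 4.1.** *Let $T\ge1$ be an integer and let $0<\varepsilon<1/2$.*

*(a) Suppose $R$ has infinite order, and let $R'$ be obtained from it by any change of frequencies. There are two single heads with values in $\{0,1\}$ that, run with $R$, differ by at most $\varepsilon$ on all inputs of length at most $T$. Run with $R'$, they differ by at least $1-\varepsilon$ on an input of length $T+1$.*

*(b) Suppose $R$ has a frequency in $[\frac{\pi}{4T},\frac{\pi}{2T}]$ and $T\ge C_0\log\frac1\varepsilon$, where $C_0$ is an absolute constant. There is a haystack task and a single head, with scores of size $O(\log\frac T\varepsilon)$, whose squared loss under $R$ satisfies $\mathcal L(t)\le\varepsilon$ for all $t\le T$ and $\mathcal L(2T)\ge1-\varepsilon$.*

Part (a) covers plain extrapolation, position interpolation, NTK scaling and YaRN. It also covers $R'=I$, so dropping RoPE does not by itself give a guarantee. The short-context error has to be controlled after the drop, which is what recalibration aims to do. Part (b) shows that the failure already occurs at the score sizes that retrieval requires.

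## 5 An arcsine law for context extension

> **Observation 3.** For a NoPE attention layer, the cost of extending the context has an exact exponent. For targets of this form, no extension method has a better one.

Let $\mathcal A$ be the class of attention layers

$$
f(x)=\sum_hc_h\sum_j\alpha^{(h)}_j\,v_h(\tau_j),\qquad \sum_h|c_h|\le1,\quad |v_h|\le1.
$$

Here $\alpha^{(h)}$ is the attention of the last position under arbitrary free scores. The number of heads and the vocabulary are unrestricted. Define

$$
\chi(s)=\frac2\pi\arcsin\frac1s .
$$

**Theorem 5.1.** *Fix $s>1$ and $0<\eta<\chi(2s-1)$. There are $C,c>0$, depending only on $s$ and $\eta$, such that the following hold for all $T\ge1$.*

*(a) For all $f,g\in\mathcal A$,*

$$
D(sT)\le C\big(D(T)+e^{-cT}\big)^{\chi(2s-1)-\eta}.
$$

*(b) For every $f\in\mathcal A$ and every haystack task with squared loss,*

$$
\mathcal L(sT)\le C\Big(\sup_{t\le T}\mathcal L(t)\Big)^{\chi(s)-\eta}.
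$$

*Both exponents are optimal. For every sufficiently small $\varepsilon$:*

*(c) For every $T\ge1$ with $sT$ an integer, some $f\in\mathcal A$ and $g=0$ satisfy $D(T)\le\varepsilon$ and $D(sT)\ge\varepsilon^{\chi(2s-1)+\eta}$.*

*(d) For every sufficiently large $T$, some $f\in\mathcal A$ and some haystack task satisfy $\sup_{t\le T}\mathcal L(t)\le\varepsilon$ and $\mathcal L(sT)\ge\varepsilon^{\chi(s)+\eta}$.*

Since $\chi(2)=1/3$, doubling the context can turn a loss of $\varepsilon$ into $\varepsilon^{1/3+o(1)}$, and no worse.

**Remark.** The upper bounds (a) and (b) hold at every depth for models in $\mathcal T(L,B)$ that have $W=0$, no normalization, and an entire activation such as GELU. The constant $C$ then also depends on $L$, $B$ and $\varphi$.

We can also determine how far the context can be extended. Let $N^*(\varepsilon,T)$ be the largest integer $N$ such that $D(T)\le\varepsilon$ implies $D(N)\le1/50$, for all vocabularies and all $f,g\in\mathcal A$.

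**Theorem 5.2.** *If the integer $T$ and $\log\frac1\varepsilon$ both exceed an absolute constant, then*

$$
N^*(\varepsilon,T)=\Theta\Big(T\cdot\min\Big\{T,\ \log\frac1\varepsilon\Big\}\Big).
$$

Finally, consider extension methods in general. Let $\mathsf M$ be any model, such as a pretrained RoPE transformer, that is within $\varepsilon$ of an unknown target $f^*\in\mathcal A$ up to length $T$. An *extension method* is any rule that turns $\mathsf M$ into a predictor for lengths up to $sT$. *Ideal recalibration* is the rule that returns any $f\in\mathcal A$ within $\varepsilon$ of $\mathsf M$ up to length $T$.

**Corollary 5.3.** *Fix $s$ and $\eta$ as in Theorem 5.1. Let $\varepsilon$ be sufficiently small, let $sT$ be an integer, and let $T\ge c^{-1}\log\frac1\varepsilon$. Ideal recalibration has error $O(\varepsilon^{\chi(2s-1)-\eta})$ up to length $sT$. No extension method guarantees error below $\varepsilon^{\chi(2s-1)+\eta}$ for all vocabularies, targets and models $\mathsf M$.*

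*Proof.* The recalibrated model is within $2\varepsilon$ of $f^*$ up to length $T$, so Theorem 5.1(a) applies. For the lower bound, take $\mathsf M=0$ and the layer $f$ from Theorem 5.1(c). Both $f$ and $-f$ are possible targets, and on some input they differ by at least $2\varepsilon^{\chi(2s-1)+\eta}$. ∎

## 6 Related work

**Length generalization.** Huang et al. (2025) prove asymptotic guarantees for an idealized learner. The closest work is that of Izzo et al. (2025), who simulate long inputs by short ones, using random subsequences in the two-layer case. They allow local positional biases and Lipschitz activations, and they control all lengths. Their two-layer threshold is exponential in the first-layer weight norms. Theorem 3.1 instead degrades with $s$, holds at any depth, and does not depend on the first-layer scores. A random subsequence usually loses the needle, so we continue analytically in the sampling rate and do not require the subsequence to simulate the input.

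Yang et al. (2026) show that length generalization bounds are uncomputable for C-RASP. They and Henry et al. (2026) give bounds for fixed-precision transformers. Ahuja and Mansouri (2024) and Golowich et al. (2025) analyze simplified forms of attention, and Furuya et al. (2026) study approximation across lengths. Kazemnejad et al. (2023) study NoPE, Veličković et al. (2024) study attention dispersion, and Jerad et al. (2026) and Wu et al. (2026) analyze limitations of RoPE.

**Mathematical sources.** Continuation in a deletion probability comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The polynomial problems behind Theorem 5.2 are of the kind solved by Borwein et al. (1999). A logarithmic extrapolation range also appears in the unseen species problem (Orlitsky et al., 2016). The function $\chi$ is a classical harmonic measure, and it governs the extrapolation of completely monotone functions (Brown and Grabovsky, 2024). Lemma B.4 is a signed analogue of the fast Bernoulli factories of Nacu and Peres (2005). Our contribution is the norm estimate that brings deep transformers with unbounded free scores under these methods, together with the matching attention constructions.

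## 7 Discussion and extensions

For the models studied here, removing positional embeddings makes short-context accuracy a guarantee about longer contexts. Rescaling the standard rotary frequencies does not.

The restrictions in Theorem 3.1 cannot simply be removed. A head with self-score $\ln T$ and filler scores $0$ computes $T/(T+n)$ from $n$ filler tokens. A ReLU unit can remain at zero until this quantity falls below $2/5$. As $T\to\infty$, the resulting loss tends to zero on $[0,T]$ but not at $2T$. Analytic units with unbounded weights can approximate the same threshold.

Our results have three further limits. The constants in Theorem 3.1 are far too weak to certify a production model, and we do not know the best $\kappa$. We do not analyze whether gradient descent achieves a small short-context error. Finally, we use the same softmax temperature at both lengths, whereas Gelberg et al. tune it to the test length.

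## A Extended preliminaries

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $H$ be holomorphic on $\operatorname{Re}\zeta>0$ with $|H|\le M$. Suppose $\limsup|H|\le\varepsilon$ at every point of the segment $(-iY,iY)$. Then for $a>0$,

$$
|H(a)|\le M^{1-\omega}\varepsilon^\omega,\qquad \omega=\frac2\pi\arctan\frac Ya .
$$

**Lemma A.1.** *Let $0<\theta\le\pi/2$, $\kappa=\pi/(2\theta)$, $0\le\delta<1$ and $M\ge1$. Let $G$ be holomorphic on the sector $|\arg w|<\theta$, with $|G|\le M$ there and $|G|\le\varepsilon$ on $(\delta w_0,w_0]$ for some $w_0>0$. Then for $\sigma>1$,*

$$
|G(\sigma w_0)|\le M\varepsilon^\omega,\qquad \omega=\frac2\pi\arctan\sqrt{\frac{1-\delta^{2\kappa}}{\sigma^{2\kappa}-1}}.
$$

*If $\delta=0$, then $\omega=\chi(\sigma^\kappa)\ge\frac2\pi\sigma^{-\kappa}$. If $\delta=1/2$, then $\omega\ge\frac13\sigma^{-\kappa}$.*

*Proof.* For $\operatorname{Re}\zeta>0$ we have $1+\zeta^2\notin(-\infty,1]$. Hence $w(\zeta)=w_0(1+\zeta^2)^{1/(2\kappa)}$ is holomorphic and lies in the sector. It extends continuously to $\zeta=iy$ for $|y|<Y:=\sqrt{1-\delta^{2\kappa}}$, where its values lie in $(\delta w_0,w_0]$. Apply the two-constants theorem to $G\circ w$ at $a=\sqrt{\sigma^{2\kappa}-1}$. The last two claims follow from $\arcsin u\ge u$ and $\arctan u\ge\pi u/4$ on $[0,1]$. ∎

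## B Theoretical results and proofs

### B.1 A norm that counts retrievals

Consider functions $F:2^{[n]}\to\mathbb C$. A *probe* is a finitely supported distribution over decision trees. Each tree asks questions "is $k\in S$?", never repeats a question, and outputs a complex number. On input $S$, write $X$ for the output and $K$ for the number of positive answers. The probe *computes* $F$ if $\mathbb EX=F(S)$ for every $S$. For $r\ge1$, define

$$
\|F\|_r=\inf_{\text{probes computing }F}\ \max_S\ \big(\mathbb E\,|X|^2r^{2K}\big)^{1/2}.
$$

We call the maximum the *cost* of the probe.

**Lemma B.1.** *The function $\|\cdot\|_r$ is a norm and is nondecreasing in $r$. It satisfies $\|1\|_r=1$, $\max_S|F(S)|\le\|F\|_r$ and $\|F_1F_2\|_r\le\|F_1\|_r\|F_2\|_r$. Replacing $F(S)$ by $F(S\cup\{k\})$ does not increase it.*

*Proof.* Asking every question shows that $\|F\|_r$ is finite. Homogeneity and monotonicity are immediate. Jensen's inequality gives the bound on $|F(S)|$, and the tree with no questions then gives $\|1\|_r=1$.

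Take probes for $F_1$ and $F_2$ with costs at most $m_1,m_2>0$. For the sum, run probe $i$ with probability $\pi_i=m_i/(m_1+m_2)$ and divide its output by $\pi_i$. The squared cost is at most $\sum_im_i^2/\pi_i=(m_1+m_2)^2$.

For the product, run both probes independently, reuse the answers to repeated questions, and multiply the outputs. Then $K\le K_1+K_2$, so the cost is at most $m_1m_2$.

For the last claim, treat the question about $k$ as answered positively without asking it. ∎

The space is finite-dimensional, so the triangle inequality extends to convergent series and contour integrals. Define the polynomial

$$
G_F(p)=\sum_{S\subseteq[n]}p^{|S|}(1-p)^{n-|S|}F(S).
$$

**Lemma B.2.** *If $p\in\mathbb C$ satisfies $|1-p|<1$ and $|p|\le r(1-|1-p|)$, then $|G_F(p)|\le\|F\|_r$.*

*Proof.* Fix a probe for $F$ and put $q=1-|1-p|\in(0,1]$. For each tree, a leaf reached by $K$ positive and $K'$ negative answers contributes $Xp^K(1-p)^{K'}$ to the sum. Its modulus is at most $|X|r^Kq^K(1-q)^{K'}$. Summing over leaves and averaging over trees gives

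$$
|G_F(p)|\le\mathbb E_S\,\mathbb E\,|X|r^K,
$$

where $S$ contains each index independently with probability $q$. By Cauchy–Schwarz, this is at most the cost of the probe. ∎

**Lemma B.3.** *Let $J$ be a finite set. Each $j\in J$ is either always present, or present exactly when a specified index lies in $S$. Assume at least one $j$ is always present. Then for any constants $w_j>0$ and any functions $F_j$,*

$$
\left\|\frac{\sum_{j\text{ present}}w_jF_j}{\sum_{j\text{ present}}w_j}\right\|_r\le r\max_j\|F_j\|_r .
$$

*Proof.* Order $J$ by independent exponential variables with rates $w_j$. Scan $J$ in this order until a present element $j$ is found, and then run an independent probe for $F_j$. The scan uses at most one positive answer. It selects each present $j$ with probability proportional to $w_j$. ∎

**Lemma B.4.** *Let $I\subset\mathbb R$ be a compact interval, and let $\delta>0$, $r>1$ and $M\ge1$. There is $r'\in(1,r]$, depending only on $\delta$, $r$ and $M$, with the following property. Suppose $F$ takes values in $I$ and $\|F\|_r\le M$. If $\psi$ is holomorphic near $I_\delta=\{z:\operatorname{dist}(z,I)\le\delta\}$, then*

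$$
\|\psi\circ F\|_{r'}\le 2\Big(1+\frac{|I|}{\pi\delta}\Big)\max_{I_\delta}|\psi| .
$$

*Proof.* **Step 1: control the number of positive answers.** Take a probe for $F$ with cost at most $2M$ and modify it as follows. After each positive answer, continue with probability $1/r$, and otherwise stop and output $0$. If the run completes, multiply its output by $r^K$. The new probe still computes $F$.

Write $X$ and $K$ for the output and count of the new probe. Then $\mathbb E|X|^2r^{K}\le4M^2$ and $\Pr(K\ge k)\le r^{1-k}$. Hence, for every $S$,

$$
\mathbb E\big[(1+|X|^2)\,r^{K/2}\big]\le M_1:=4M^2+\frac{r}{1-r^{-1/2}}.
$$

**Step 2: bound $1+zF$.** Put $h=\min\{1,\delta/(3M_1)\}$ and $r'=r^{h^2/4}$. By concavity,

$$
(r')^{2K}=(r^{K/2})^{h^2}\le1+h^2r^{K/2}.
$$

For $|z|=h$, the output $1+zX$ computes $1+zF$. Using $|1+zX|^2\le2(1+|X|^2)$, we get

$$
\mathbb E\,|1+zX|^2(r')^{2K}\le\mathbb E|1+zX|^2+2h^2M_1\le1+2\operatorname{Re}(zF(S))+3h^2M_1 .
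$$

Since $\sqrt{1+u}\le1+u/2$ and $3hM_1\le\delta$,

$$
\|1+zF\|_{r'}\le1+\max_{y\in I}\operatorname{Re}(zy)+\frac{h\delta}2 .
$$

**Step 3: apply Cauchy's formula.** Let $\operatorname{dist}(\lambda,I)=\delta$. Since $I$ is convex, there is $z$ with $|z|=h$ and $\operatorname{Re}(z(\lambda-y))\ge h\delta$ for all $y\in I$. Step 2 then gives

$$
|1+z\lambda|-\|1+zF\|_{r'}\ge h\delta/2.
$$

The series

$$
\frac1{\lambda-F}=z\sum_{k\ge0}\frac{(1+zF)^k}{(1+z\lambda)^{k+1}}
$$

therefore converges and has norm at most $2/\delta$. Finally,

$$
\psi\circ F=\frac1{2\pi i}\oint_{\partial I_\delta}\frac{\psi(\lambda)}{\lambda-F}\,d\lambda,
$$

and the contour has length $2|I|+2\pi\delta$. ∎

### B.2 Proof of Theorem 3.1

Fix an input $x$ and declare $n$ of its passages removable, not including the query. Let $x_S$ be the input obtained by deleting the removable passages outside $S$.

**Proposition B.5.** *There are $r>1$ and $M\ge1$, depending only on $L$, $B$ and $\varphi$, such that for all models in $\mathcal T(L,B)$ the following functions of $S$ have $\|\cdot\|_r\le M$:*

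- *the difference $f(x_S)-g(x_S)$;*
- *the squared loss on $(x_S,y)$;*
- *the cross-entropy on $(x_S,y)$ minus $\log|\Sigma|$.*

*Proof.* Call a family of functions *tame* if it has a common bound in some norm $\|\cdot\|_r$ with $r>1$, where both $r$ and the bound depend only on $L$, $B$ and $\varphi$.

By Lemma B.1, tame families are uniformly bounded. They remain tame under products, and under linear combinations whose coefficients have bounded $\ell_1$ norm. By Lemma B.4, a real-valued tame family remains tame under a fixed function that is real-analytic near a compact interval containing all its values.

Let $h_i(S)$ be the hidden state at position $i$ when we keep the passages in $S$ and also the passage containing $i$. We show by induction over sublayers that the coordinates of these functions form a tame family. The family ranges over all models, inputs and positions. The embeddings are bounded and constant in $S$, which starts the induction.

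*Normalization.* The function $\nu+\|h_i\|^2/d$ is tame and at least $1/B$. So its inverse square root is tame, and so is $u_i$.

*MLP.* This consists of bounded affine maps, the activation $\varphi$, and possibly products.

*Attention.* Fix $i$ and regard its passage as always present. By the last claim of Lemma B.1, the coordinates of all $u_j$ remain tame. Hence $c_{ij}=u_i^\top Wu_j$, $e^{c_{ij}}$ and $e^{c_{ij}}u_j$ are tame.

Put $w_j=e^{a(\tau_i,\tau_j)}$. These numbers do not depend on $S$, because deleting passages changes no types. The head computes

$$
\sum_j\alpha_{ij}u_j=\frac{\sum_jw_je^{c_{ij}}u_j}{\sum_jw_j}\Bigg/\frac{\sum_jw_je^{c_{ij}}}{\sum_jw_j},
$$

where the sums run over present $j\le i$. Both fractions are tame by Lemma B.3. The second lies in a fixed compact subinterval of $(0,\infty)$, because the $c_{ij}$ are uniformly bounded. Its reciprocal is therefore tame. These bounds are common to all heads and $\sum\|V\|\le B$, so the sum over heads is tame.

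This completes the induction, and it covers outputs and squared loss. If $\ell_v$ denotes the logit of token $v$, the shifted cross-entropy is

$$
\log\Big(|\Sigma|^{-1}\sum_ve^{\ell_v}\Big)-\ell_y .
$$

The average is tame and lies in a fixed compact subinterval of $(0,\infty)$, so this function is tame too. ∎

**Part (a).** Let $x$ have length at most $sT$, and make every passage before the query removable. Put $F(S)=f(x_S)-g(x_S)$, so that $\|F\|_r\le M$ and $G_F(1)=f(x)-g(x)$.

Fix $\delta\in(0,1)$ and let $0<p\le p_0:=(1-\delta)/s$. If each passage is kept with probability $p$, then $|S|$ is binomial with mean at most $(1-\delta)T$. The Chernoff bound gives

$$
\Pr(|S|>T)\le e^{T(\delta+\ln(1-\delta))}\le e^{-\delta^2T/2}.
$$

Therefore

$$
|G_F(p)|\le D(T)+Me^{-\delta^2T/2}\qquad(0<p\le p_0).\tag{1}
$$

Next put $\gamma=1/r$, $\theta=\arccos\gamma$ and $y_0=(1+\gamma)/2$. For $|\arg w|<\theta$, set $u=1/w$, $y=y_0+u$ and $p(w)=1/y$. Since $\operatorname{Re}u\ge\gamma|u|$,

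$$
|y|^2-|y-1|^2=\gamma+2\operatorname{Re}u\ge\gamma(1+2|u|),\qquad |y|+|y-1|\le1+2|u|.
$$

Thus $|y|-|y-1|\ge\gamma$. Dividing by $|y|$ gives $1-|1-p|\ge|p|/r>0$. By Lemma B.2, $|G_F(p(w))|\le M$ throughout the sector.

The interval $0<p\le p_0$ corresponds to $0<w\le w_0:=1/(p_0^{-1}-y_0)$. The point $p=1$ corresponds to $w=\sigma w_0$, where

$$
\sigma=\frac{s/(1-\delta)-y_0}{1-y_0}>1 .
$$

Apply Lemma A.1 with (1) and take the supremum over $x$. With $\kappa=\pi/(2\theta)$,

$$
D(sT)\le M\big(D(T)+Me^{-\delta^2T/2}\big)^{\chi(\sigma^\kappa)}.\tag{2}
$$

Take $\delta=1/2$. Then $\sigma\le2s/(1-y_0)$, so the exponent is at least $cs^{-\kappa}$. This proves (a) with $C=M^2$ when $D(T)+e^{-T/8}\le1$. Otherwise (a) follows from $D(sT)\le M$.

**Part (b).** For cross-entropy, first subtract $\log|\Sigma|$ from both the loss and $b$. Draw $(x,y)\sim P_n$, make the filler removable, and let $F(S)$ be the loss on $(x_S,y)$. Keeping a uniform set of $k$ filler passages produces a sample of $P_k$. Hence, for all complex $p$,

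$$
\mathbb E\,G_F(p)=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}\mathcal L_k .
$$

Let $|\arg t|<\theta$ and $p=t/n$. For large $n$ we have $|1-p|<1$, and

$$
\frac{|p|}{1-|1-p|}\longrightarrow\frac{|t|}{\operatorname{Re}t}<r .
$$

So by Lemma B.2, the sum has modulus at most $M$ for large $n$. Its $k$th term is bounded by $M|t|^k/k!$ and tends to $e^{-t}t^k\mathcal L_k/k!$. By dominated convergence, the entire function $\mathcal L$ satisfies

$$
|\mathcal L(t)|\le M\qquad\text{for }|\arg t|<\arccos(1/r).\tag{3}
$$

The hypothesis gives $|b|\le M+1$. Now apply Lemma A.1 to $\mathcal L-b$ with bound $2M+1$, $w_0=T$, $\delta=1/2$ and $\sigma=s$. ∎

### B.3 Proof of Theorem 4.1

Use three tokens: a query $\mathtt q$, a marker $\mathtt m$ and a filler $\mathtt f$. The marker has value $1$, and the others have value $0$. Given unit vectors $u,u'$ and numbers $A>0$ and $\vartheta\in(0,1)$, define a head $f$ by

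$$
q(\mathtt q)=Au,\quad q(\mathtt m)=q(\mathtt f)=0,\quad k(\mathtt q)=\vartheta u,\quad k(\mathtt m)=u',\quad k(\mathtt f)=0 .
$$

A final $\mathtt q$ gives itself the score $A\vartheta$. It gives a marker at distance $\Delta\ge1$ the score $A\langle R^\Delta u,u'\rangle$.

**Part (a).** There is $\Delta^*\in\{1,T+1\}$ with $(R')^{\Delta^*}\notin\{R,\dots,R^T\}$. Indeed, if $\Delta^*=1$ fails, then $R'=R^k$ for some $k\ge1$, and $\Delta^*=T+1$ works because $R$ has infinite order.

Choose $u$ with a nonzero component in every rotation plane, and set $u'=(R')^{\Delta^*}u$. Distinct block rotations send $u$ to distinct unit vectors. Hence

$$
\mu=\max\Big\{0,\ \max_{1\le\Delta\le T}\langle R^\Delta u,u'\rangle\Big\}<1 .
$$

Set $\vartheta=(1+\mu)/2$, and let $g$ be the same head with $k(\mathtt m)=0$.

On inputs that do not end in $\mathtt q$, both heads attend uniformly and agree. On inputs of length at most $T$ that end in $\mathtt q$, both outputs under $R$ lie in $[0,Te^{-A(1-\mu)/2}]$.

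Now use $R'$ on an input of length $T+1$ that ends in $\mathtt q$, has one marker at distance $\Delta^*$, and has filler elsewhere. The marker scores $A$ in $f$ and $0$ in $g$. As $A\to\infty$, the outputs tend to $1$ and $0$ respectively. A large $A$ proves (a).

**Part (b).** Let $\omega$ be the given frequency. Choose $u$ in its plane, and set $u'=R^{2T}u$ and $\vartheta=0.9$. Let $P_n$ be the point mass on the input $\mathtt m\,\mathtt f^n\,\mathtt q$ with label $0$. This is a haystack task. With $\Delta=n+1$, the marker scores $A\cos(\omega(2T-\Delta))$.

- If $\Delta\le5T/4$, the angle lies in $[3\pi/16,\pi]$. The cosine is below $0.84$, so $f\le e^{-0.06A}$.
- If $|\Delta-2T|\le T/8$, the angle has modulus at most $\pi/16$. The cosine exceeds $0.98$, so $f\ge1-3Te^{-0.08A}$.

By Poisson tail bounds, the first case has probability $1-e^{-\Omega(T)}$ for every $t\le T$. The second has probability $1-e^{-\Omega(T)}$ at $t=2T$. Taking $A$ to be a large multiple of $\log(T/\varepsilon)$ proves (b). ∎

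### B.4 Proof of Theorem 5.1

**Upper bounds.** By Lemma B.3, every $f\in\mathcal A$ satisfies $\|f(x_S)\|_r\le r$ for every $r\ge1$. So for every $r>1$, inequality (2) holds with $M=2r$ and inequality (3) holds with $M=(r+1)^2$.

As $r\to\infty$ and $\delta\to0$, we have $\kappa\to1$ and $\sigma\to2s-1$. Fixing $r$ large and $\delta$ small in (2) proves (a). For (b), apply Lemma A.1 to (3) on the interval $(0,T]$. The exponent is $\chi(s^\kappa)$, which tends to $\chi(s)$. In both cases, the claim is trivial when the base of the power exceeds $1$.

For the remark after the theorem, let $\varphi(z)=\sum_k\varphi_kz^k$ be entire. Then $\|\varphi\circ F\|_r\le\sum_k|\varphi_k|\|F\|_r^k$. When $W=0$ and there is no normalization, the proof of Proposition B.5 needs no other analytic function for outputs or squared loss. It therefore gives a bound for every $r$, and the same argument applies.

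**Lower bounds.** We first construct nearly extremal polynomials, and then realize them with attention. Write $\|P\|_{\ell_1}$ for the sum of the absolute values of the coefficients of $P$.

**Lemma B.6.** *Let $0\le z_0<z_1<1$, $\eta>0$ and $\sigma=\frac{(1+z_1)(1-z_0)}{(1-z_1)(1+z_0)}$. For every sufficiently small $\varepsilon$, there is a real polynomial $P$ with*

$$
\|P\|_{\ell_1}\le1,\qquad |P|<\varepsilon\text{ on }[z_1,1],\qquad P(z_0)>\varepsilon^{\chi(\sigma)+\eta}.
$$

*Proof.* The cosine maps the strip $|\operatorname{Re}v|<\pi/2$ onto the half-plane $\operatorname{Re}y>0$, and it identifies only $v$ and $-v$. So for $\lambda>0$, the formula $C_\lambda(\cos v)=\cosh(\lambda v)$ defines a holomorphic function on that half-plane. It is real on $(0,\infty)$ and satisfies:

- $|C_\lambda|\le e^{\lambda\pi/2}$ everywhere;
- $|C_\lambda(y)|\le1$ for $y\ge1$, since $v$ is then imaginary;
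- $C_\lambda(y)\ge\frac12e^{\lambda\arccos y}$ for $0<y<1$.

Choose $\lambda$ with $e^{-\lambda\pi/2}=\varepsilon$. For $\rho>1$, put

$$
y(z)=\frac{(\rho-z_1)(\rho+z)}{(\rho+z_1)(\rho-z)},\qquad \Phi(z)=(1-\rho^{-1})\,\varepsilon\,C_\lambda(y(z)).
$$

On $|z|<\rho$ we have $\operatorname{Re}y(z)>0$, so $|\Phi|\le1-\rho^{-1}$. By Cauchy's estimates, the $k$th Taylor coefficient has modulus at most $(1-\rho^{-1})\rho^{-k}$. Hence $\|\Phi\|_{\ell_1}\le1$.

On $[z_1,1]$ we have $y\ge1$, so $|\Phi|\le(1-\rho^{-1})\varepsilon$. At $z_0$,

$$
\Phi(z_0)\ge\tfrac12(1-\rho^{-1})\,\varepsilon^{\frac2\pi\arcsin y(z_0)} .
$$

As $\rho\to1$, $y(z_0)\to1/\sigma$. Fix $\rho$ so that this exponent is below $\chi(\sigma)+\eta/2$. For small $\varepsilon$, a sufficiently long Taylor polynomial of $\Phi$ has the required properties. ∎

**Lemma B.7.** *Use single-token passages over $\{1,\dots,N\}\cup\{\mathtt q\}$. Let $z(x)$ be the fraction of $\{1,\dots,N\}$ that is absent from $x$. For every real polynomial $P$ with $\|P\|_{\ell_1}\le1$, the function $\mathbf 1[x\text{ ends in }\mathtt q]\,P(z(x))$ is a pointwise limit of members of $\mathcal A$.*

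*Proof.* For $U\subseteq\{1,\dots,N\}$, define a head with value $1$ on $\mathtt q$ and $0$ elsewhere. A final $\mathtt q$ gives score $A$ to the tokens in $U$, score $0$ to $\mathtt q$, and score $-A$ to the rest. Any other final token gives score $-A$ to $\mathtt q$ and score $0$ to the rest.

As $A\to\infty$, the output tends to the indicator that $x$ ends in $\mathtt q$ and contains no token of $U$. Let $U$ be the set of entries of a uniformly random $k$-tuple. The average of this indicator is then $\mathbf 1[x\text{ ends in }\mathtt q]\,z(x)^k$. Combine these averages using the coefficients of $P$. ∎

There are finitely many inputs of each length, so the convergence is uniform on bounded lengths.

**Part (c).** Take $N=sT$, $z_0=0$ and $z_1=1-1/s$, so that $\sigma=2s-1$. An input of length at most $T$ that ends in $\mathtt q$ has $z(x)\ge z_1$. The input $1\,2\cdots N\,\mathtt q$ has $z(x)=0$. Lemmas B.6 and B.7 give the claim.

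**Part (d).** For $a>0$, take $z_1=e^{-a}$ and $z_0=e^{-as}$. Then $\sigma=\tanh(as/2)/\tanh(a/2)$, which tends to $s$ as $a\to0$. Fix $a$ with $\chi(\sigma)<\chi(s)+\eta/2$. Lemma B.6, applied with $\sqrt\varepsilon$ and $\eta/2$, gives a polynomial with

$$
P^2<\varepsilon\text{ on }[z_1,1],\qquad P(z_0)^2>\varepsilon^{\chi(s)+\eta}.
$$

Let the filler tokens be i.i.d. uniform on $N=\lceil T/a\rceil$ symbols, followed by $\mathtt q$, with label $0$. At Poisson mean $t$, each symbol is absent independently with probability $e^{-t/N}$. So $z(x)$ has mean $e^{-t/N}$ and variance at most $1/N$. It follows that

$$
\mathbb E\,P(z(x))^2-P(e^{-t/N})^2\longrightarrow0\quad\text{as }T\to\infty,
$$

uniformly in $t$. We have $e^{-t/N}\in[z_1,1]$ for $t\le T$, and $e^{-sT/N}\to z_0$. So for large $T$, both claimed inequalities hold strictly for the function $P(z(x))$.

The layers from Lemma B.7 are bounded by $1$, and the Poisson tails are uniformly small for $t\le sT$. Their losses therefore converge uniformly on $[0,sT]$, and the inequalities hold for a member of $\mathcal A$. ∎

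### B.5 Proof of Theorem 5.2

**The stated length is safe.** Let $F(S)=f(x_S)-g(x_S)$ with $f,g\in\mathcal A$ and $x$ of length at most $sT$. Apply Lemma B.2 with $r=|p|/(1-|1-p|)\ge1$. This gives

$$
|G_F(p)|\le\frac{2|p|}{1-|1-p|}\qquad(|1-p|<1).
$$

If $\operatorname{Re}(1/p)>3/4$, then

$$
1-|1-p|\ge\tfrac12\big(1-|1-p|^2\big)=\tfrac12|p|^2\big(2\operatorname{Re}(1/p)-1\big)\ge|p|^2/4 .
$$

Thus $|pG_F(p)|\le8$ on this region, which is the right half-plane in the variable $w=1/(p^{-1}-3/4)$.

For $0<p\le1/(2s)$, the argument for (1) gives $|pG_F(p)|\le D(T)+2e^{-T/8}$. Apply Lemma A.1 with $\kappa=1$ and $\sigma=8s-3$. Since $\chi(8s-3)\ge1/(13s)$ and $D\le2$,

$$
D(sT)\le8\big(D(T)+2e^{-T/8}\big)^{1/(13s)}.
$$

Let $m=\min\{T,\ln\frac1\varepsilon\}$. If $D(T)\le\varepsilon$, the base is at most $3e^{-m/8}$. The bound is then below $1/50$ when $m$ is large and $s$ is a small constant multiple of $m$. Hence $N^*=\Omega(Tm)$.

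**The logarithmic limit.** Let

$$
\Phi(z)=(1-z)^2\exp\Big(-\frac{1+z}{1-z}\Big)=\sum_kc_kz^k.
$$

The exponential has modulus at most $1$ on the unit disc, so $|\Phi'|\le6$ there. Parseval's identity gives $\sum_kk^2c_k^2\le36$. By Cauchy–Schwarz,

$$
\|\Phi\|_{\ell_1}\le e^{-1}+6\pi/\sqrt6<9.
$$

Take $N=\lceil T\ln\frac1\varepsilon\rceil$. Then $|\Phi/9|\le\varepsilon/9$ on $[1-T/N,1]$, while $\Phi(0)/9>1/50$. Truncating the series and applying Lemma B.7 shows that $N^*<N$.

**The quadratic limit.** Put $Q=T+1$ and use $N=Q^2+1$ symbols. Define values on the ranks $0,\dots,N-1$ by

$$
v_0=\frac12,\qquad v_{k^2}=(-1)^k\binom{2Q}{Q+k}\Big/\binom{2Q}{Q}\quad(1\le k\le Q),
$$

and $v_l=0$ otherwise. All of these lie in $[-1,1]$.

If $\pi$ is a polynomial of degree below $Q$, then $k\mapsto\pi(k^2)$ has degree below $2Q$. Its finite difference of order $2Q$ vanishes, which gives

$$
\sum_lv_l\,\pi(l)=0.\tag{4}
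$$

For each ranking of the $N$ symbols, take a head that gives the symbol of rank $l$ the score $-Al$ and the value $v_l$. Let $f\in\mathcal A$ be the average of these heads. On an input with $m$ distinct symbols, as $A\to\infty$,

$$
f(x)\longrightarrow\sum_lv_l\binom{N-1-l}{m-1}\Big/\binom Nm .
$$

An input of length at most $T$ has $1\le m\le Q$. The coefficient of $v_l$ is then a polynomial in $l$ of degree $m-1<Q$, so the limit is $0$ by (4). An input that lists every symbol once has length $Q^2$, and its limit is $v_0=1/2$. Taking $A$ large and $g=0$ shows that $N^*<(T+1)^2$ for every $\varepsilon>0$. ∎
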